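\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Law}{Law}

\title{Using a Near-Minimal Number of Micro-scale Steps to Predict\\ Independent Fast-Slow Particles with Unknown Slow Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many steps of a black-box simulator are needed to predict, to fixed Wasserstein accuracy, the distribution of a fast-slow particle system whose slow variables are unknown.
We assume that the particles are independent, that the slow variables are a nondegenerate $C^s$ function of position with $s>1$, and that the fast motion relaxes exponentially to a Lipschitz family of equilibria of dimension at most $m$.
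Direct simulation takes $1/\eps$ steps.
If the slow variables follow an averaged ODE and each step advances up to $N$ particles, we prove that the minimax number of steps is
\[
\max\big\{1,(\eps N^{\beta})^{-1/(1+\beta)}\big\},\qquad \beta=\tfrac sm+\max\big\{\tfrac12,\tfrac sm\big\},
\]
up to a factor $\eps^{o(1)}$.
If the slow variables diffuse, $s>2$, and the equilibria vary smoothly, it is the larger of this quantity and $1/(N\eps)$, up to logarithms.
The exponent changes form at $m=2s$.
Below this threshold, the rate for the averaged ODE is attained by methods built on the closest pair of two particle clouds.
The lower bounds hold for every adaptive algorithm that can restart particles anywhere.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how much simulation it takes to predict the future distribution of a stochastic particle system.
We have a micro-scale simulator and no equations.
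A particle may travel far in a single step, but the distribution of the particles changes appreciably only after about $1/\eps$ steps.
We would like to find that distribution while running the simulator far fewer than $1/\eps$ times.

Karris, Nikitopoulos, Kevrekidis, Lee, and Cloninger \cite{KNKLC} propose an appealing method for this task.
They match the particle clouds before and after a short burst of simulation by optimal transport, extrapolate along the matching, and let the result relax during a burn-in period.
No slow variables or summary statistics are supplied.
They measure cost in micro-scale steps, raise the question of the minimal data needed for prediction, and suggest that predicting one evolution requires less data than learning the dynamics.
Their evidence for particle systems is experimental.

We answer the question of minimal data for two classes of fast-slow systems of independent particles.
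In both, an unknown $C^s$ function $\xi$ of position evolves slowly, and the fast motion quickly spreads each particle over a set of dimension at most $m$ in a level set of $\xi$.
Suppose, for example, that $\xi$ follows an averaged ODE and that the simulator moves one particle at a time.
We show that the optimal number of steps is $\eps^{-\gamma+o(1)}$, where
\begin{equation}\label{eq:gamma}
\gamma=\frac{m}{m+2s}\quad\text{if } m\le 2s,\qquad\qquad \gamma=\frac{2m}{3m+2s}\quad\text{if } m\ge 2s.
\end{equation}
With one fast dimension and a $C^2$ slow variable, about $\eps^{-1/5}$ steps are necessary and sufficient.

When $s\le2$ and $m\le2s$, this rate is attained by a simple relative of the method in \cite{KNKLC}.
To take a macro-scale step from a position $x$:
\begin{enumerate}
\item Run a short burst from $x$, and call its endpoint $x'$.
\item Burn in many copies of $x$ and of $x'$, which gives two clouds.
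\item Find the closest pair $(Y,Y')$ with one point in each cloud, and replace $x'$ by $2Y'-Y$.
\item Repeat Steps 2 and 3 a logarithmic number of times, and return $x'$.
\end{enumerate}
Two features matter.
First, Step 3 transports a single particle.
Clouds of $Q$ points in dimension $m$ have spacing about $Q^{-1/m}$, but by the birthday paradox two overlapping clouds contain a pair at distance about $Q^{-2/m}$.
Second, each extrapolation only doubles the displacement.
The next burn-in erases its fast component, so only the slow component is amplified.

\subsection{Relevance to Equation-free Computation}

Projective integration and heterogeneous multiscale methods \cite{GK03a,KGH03} have a well-developed theory for stochastic systems with given slow variables \cite{ELV05,GKK06}.
Several methods do without the slow variables by asking more of the simulator.
Flow averaging \cite{TOM10} switches the stiff terms on and off, and the Poincar\'e map method of \cite{AEKLT13} also integrates the unperturbed system.
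Other work learns slow coordinates or a reduced model from bursts \cite{SEKC09,YYM21}.
Transport-based timesteppers are used to find steady states in \cite{VKCK25}.
Li, Cheng, and Wong \cite{LCW26} prove minimax rates for estimating a transport velocity from snapshots taken on a fixed schedule.
Our problem differs in that the algorithm may restart particles adaptively and must predict over a macroscopic time.
None of these works determines the cost of doing so.

Several of our ingredients have precedents.
Extrapolation from near-returns goes back to \cite{Pet81}, and repeated extrapolation separated by relaxation to \cite{GK03b}.
Birthday collisions are a standard tool in distribution testing \cite{BFRSW13}, and close pairs improve variance estimation under random design \cite{RLTV08,SGWH20}.
Our second method combines moment matching, as in \cite{DSZ17}, with Bakhvalov's idea of averaging the residual of an approximation \cite{Bak59}.
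Gaussian priors are a classical route to lower bounds for adaptive algorithms \cite{TWW88}.

\subsection{Major Contributions}
\begin{itemize}
\item For independent particles whose slow variables follow an averaged ODE, we find the minimax number of steps at fixed accuracy, up to $\eps^{o(1)}$, for all $s>1$, all $m$, and every ensemble size $N$ (Theorem \ref{thm:drift}).
\item We do the same, up to logarithms, for diffusing slow variables when $s>2$ and the equilibria vary smoothly (Theorem \ref{thm:diff}).
\item We give Euler-type methods that attain these rates (Sections \ref{sec:pairs} and \ref{sec:avg}).
\item We prove the matching lower bounds (Section \ref{sec:lower}). The construction also shows that prediction can succeed when all the simulated slow motion is much smaller than the accuracy to which the slow variable can be learned (Remark \ref{rmk:learn}).
\end{itemize}

\section{Preliminaries}

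\subsection{Fast-Slow Simulators}

Fix integers $1\le k<d$ and real numbers $s>1$, $0<m\le d-k$, and $A\ge1$.
Let $\ell=\lceil s\rceil-1$.
We write $|g|_s$ for the largest of the supremum norms of $Dg,\dots,D^\ell g$ and the $(s-\ell)$-H\"older constant of $D^\ell g$.
We write $W_2$ for the quadratic Wasserstein distance, $\mu(g)=\int g\,d\mu$, and $L=\log(1/\eps)$.
Constants $c,C>0$ depend only on fixed parameters and may change between lines.
Every $o(\cdot)$ refers to $\eps\to0$ and is uniform in the simulator, in $N$, and in the starting positions.

\begin{defn}
A \emph{simulator} is a Markov kernel on pairs $(x,u)$, where $x\in\R^d$ is a position and $u$ is an unobserved internal state with a default value $u_0$.
The position after $j$ steps is $X_j$.
One \emph{call} advances at most $N$ particles independently by one step and reports their positions.
Each of these particles either continues from the previous call or is started at $(x,u_0)$ for an $x$ of our choice.
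\end{defn}

The slow structure consists of a map $\xi:\R^d\to\R^k$, probability measures $(\nu_z)_{z\in\R^k}$, and coefficients $F:\R^k\to\R^k$ and $\Sigma:\R^k\to\R^{k\times k}$ with the following properties.
\begin{itemize}
\item[(G1)] $|\xi|_s\le A$ and $D\xi\,D\xi^\top\succeq A^{-2}I$.
\item[(G2)] The support of $\nu_z$ lies in $\xi^{-1}(z)$, has diameter at most $A$, and is covered by at most $Ar^{-m}$ balls of radius $r$ for each $r\in(0,1]$. Moreover, $W_2(\nu_z,\nu_{z'})\le A|z-z'|$.
\item[(G3)] $F$ and $\Sigma$ are bounded by $A$ and are $A$-Lipschitz.
\end{itemize}
By (G2), every point of $\supp\nu_{z'}$ is within $A+A|z-z'|$ of $\supp\nu_z$.
We set $\bar g(z)=\nu_z(g)$.

\begin{defn}\label{def:class}
In the conditions below, $(x,u)$ is any initial state, $1\le j\le1/\eps$, $z=\xi(x)$, $t=j\eps$, and $\Delta=\xi(X_j)-z$.
A simulator is \emph{drifting} if it has a slow structure with $\Sigma=0$ such that
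\begin{itemize}
\item[(T1)] $|\Delta|\le At$ almost surely, and $\E|\Delta-tF(z)|\le A(\sqrt{\eps t}+t^2)$;
\item[(T2)] $W_2(\Law X_j,\nu_z)\le A(e^{-j/A}+t)$.
\end{itemize}
For $s>2$, it is \emph{diffusing} if it has a slow structure such that
\begin{itemize}
\item[(D1)] $|\E\Delta-tF(z)|+|\E\Delta\Delta^\top-t\Sigma\Sigma^\top(z)|\le A(\eps+t^{3/2})$ and $\E|\Delta|^4\le At^2$;
\item[(D2)] $W_2^2(\Law X_j,\nu_z)\le A(e^{-j/A}+t)$;
\item[(D3)] $|\bar g|_s\le A$ and $|\E g(X_j)-\bar g(z)|\le A(e^{-j/A}+t)$ whenever $|g|_s\le1$.
\end{itemize}
\end{defn}

These are the usual estimates of averaging theory.
The model to keep in mind is
\[
Y_{j+1}=G(Y_j,Z_j,\omega_j),\qquad Z_{j+1}=Z_j+\eps f(Y_j,Z_j),\qquad X_j=\Phi(Y_j,Z_j),
\]
where the $\omega_j$ are i.i.d., $f$ and $G$ are bounded and Lipschitz, $G$ is a uniform contraction in $Y$, and $\Phi$ is an unknown bi-Lipschitz change of coordinates with $|\Phi^{-1}|_s<\infty$.
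Coupling with the chain in which $Z$ is frozen shows that it is drifting, with $m=d-k$.
The diffusing class describes smooth models of this kind with noise of size $\sqrt\eps$ added to $Z$.

\begin{defn}
Fix $\delta\in(0,1/2]$.
A \emph{predictor} is a randomized adaptive algorithm that knows $d,k,s,m,A,\eps,N,\delta$, receives an initial distribution $\mu_0$ supported in the unit ball, makes a fixed number of calls, and returns a probability measure $\widehat\mu$.
Let $\mu_1$ be the law of $X_{\lfloor1/\eps\rfloor}$ started from $\mu_0\otimes\delta_{u_0}$.
We define $\mathsf S_{\rm drift}(\eps,N)$ as the least number of calls with which some predictor achieves
\[
\mathbb P\big(W_2(\widehat\mu,\mu_1)\le\delta\big)\ge2/3
\]
for every $\mu_0$ and every drifting simulator.
We define $\mathsf S_{\rm diff}(\eps,N)$ in the same way for diffusing simulators.
\end{defn}

The predictor is not given $\xi$, $\nu_z$, $F$, or $\Sigma$.

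\subsection{Geometric and Probabilistic Background}

We write $\gap(a,a')=|\xi(a)-\xi(a')|$, and we write $D\xi^+$ for the pseudoinverse, whose norm is at most $A$.

\begin{lem}\label{lem:geom}
Assume {\rm(G1)}, and let $x\in\R^d$.
\begin{enumerate}
\item[(i)] For each $z$, there is $x'\in\xi^{-1}(z)$ with $|x'-x|\le A|z-\xi(x)|$.
\item[(ii)] For a constant $r_0>0$, there is a map $\Gamma$ from $B(0,r_0)\subset\R^{d-k}$ into the level set through $x$ such that $\Gamma(0)=x$, $|\Gamma|_s\le C$, and $|t-t'|\le|\Gamma(t)-\Gamma(t')|\le2|t-t'|$. Its image contains all points of that level set in $B(x,r_0)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), follow the bounded continuous vector field $y\mapsto D\xi(y)^+(z-\xi(x))$ from $x$ for unit time.
For (ii), the implicit function theorem writes the level set as a graph over $\ker D\xi(x)$.
The constants are uniform by (G1).
\end{proof}

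We also need a standard sampling inequality.

\begin{lem}\label{lem:sampling}
There is $c_1\in(0,1/4)$ with the following property.
Let $G$ be defined on $B(0,2R)\subset\R^{d-k}$, and suppose that every point of $B(0,R)$ is within $2c_1R$ of a point where $|G|\le\eta$.
Then $|\nabla G|\le C(\eta/R+|G|_sR^{s-1})$ on $B(0,R)$.
\end{lem}

\begin{proof}
Let $p$ be the Taylor polynomial of degree $\ell$ at $0$.
On $B(0,2R)$ we have $|G-p|+R|\nabla(G-p)|\le C|G|_sR^s$.
Let $P=\sup_{B(0,R)}|p|$.
Equivalence of norms on polynomials gives $|\nabla p|\le C_0P/R$ on $B(0,2R)$.
Hence $P\le\eta+C|G|_sR^s+2c_1C_0P$, and it suffices to take $c_1C_0\le1/4$.
\end{proof}

Call a random increment $\Delta$ from the point $z$ \emph{$(H,\tau)$-consistent} if
\begin{equation}\label{eq:cons}
|\E\Delta-HF(z)|+|\E\Delta\Delta^\top-H\Sigma\Sigma^\top(z)|+\E|\Delta|^3\le\tau H.
\end{equation}
Let $Z$ solve $dZ=F(Z)\,dt+\Sigma(Z)\,dW$.

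\begin{lem}\label{lem:cons}
Let $(z_i)$ be an adapted sequence with deterministic $z_0=Z(0)$ whose increments are $(H,\tau)$-consistent conditionally on the past.
Then $W_2(\Law z_{\lfloor1/H\rfloor},\Law Z(1))\to0$ as $H,\tau\to0$, uniformly over such sequences and over coefficients satisfying {\rm(G3)}.
\end{lem}

\begin{proof}
Take a sequence of counterexamples.
After translating and passing to a subsequence, $z_0=0$ and the coefficients converge locally uniformly to some bounded Lipschitz $F,\Sigma$.
The conditional first, second, and third absolute moments of the increments, divided by $H$, then approach $F(z_i)$, $\Sigma\Sigma^\top(z_i)$, and $0$, uniformly while $z_i$ stays in a compact set.
Under these conditions, the diffusion approximation theorem \cite[Theorem 7.4.1]{EK86} gives convergence in law to the limiting diffusion.
Taylor's formula for $V(z)=(1+|z|^2)^{3/2}$ gives $\E V(z_{i+1})\le(1+CH)\E V(z_i)$.
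Third moments are therefore bounded, and the convergence at time $1$ holds in $W_2$.
By Gr\"onwall's inequality, the corresponding variables $Z(1)$ converge in $L^2$ to the same limit, a contradiction.
\end{proof}

The last tool is a consequence of the relative deviation inequality of Vapnik and Chervonenkis.

\begin{thm}[see Theorem 5.1 in \cite{BBL05}]\label{thm:vc}
Let $\widehat\nu$ be the empirical measure of $Q\ge2$ independent samples from $\nu$.
For a class of sets of VC dimension at most $v\ge1$, with probability at least $1-1/Q$, every set $E$ in the class satisfies $\nu(E)\le2\widehat\nu(E)+Cv(\log Q)/Q$.
\end{thm}

We apply it to the sets $\{p>0\}$ with $p$ in a $v$-dimensional vector space of functions.
These have VC dimension at most $v$ \cite{Dud78}.

\section{The Cost of Prediction}

\subsection{Motivation from a Model Problem}

The following heuristic explains the exponents.
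Write $x=(y,w)\in[0,1]^m\times\R$, and suppose that $\xi(x)=w-\psi(y)$ for an unknown $\psi\in C^s$.
A relaxed cloud lies on a vertical translate of the graph of $\psi$, and a burst of $n$ steps shifts the graph by about $n\eps$.
We must detect this shift from $Q=Nn$ points.

Interpolation recovers $\psi$ to accuracy $Q^{-s/m}$.
Averaging the residual over fresh points resolves shifts of size $Q^{-s/m-1/2}$.
Alternatively, we can compare the clouds at their closest pair.
If the local Taylor polynomial can be removed, this resolves shifts of size $(Q^{-2/m})^s$.
The better of the two resolutions is $Q^{-\beta}$, and the equation $n\eps=(Nn)^{-\beta}$ leads to $n_*$, where
\[
\beta=\frac sm+\max\Big\{\frac12,\frac sm\Big\},\qquad n_*=\max\big\{1,(\eps N^\beta)^{-1/(1+\beta)}\big\}.
\]

\subsection{Minimax Rates}

\begin{thm}\label{thm:drift}
Suppose that $A$ exceeds a constant depending on $d$ and $m$.
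For each $\kappa>0$, all sufficiently small $\eps$, and all $N\ge1$,
\[
cL^{-2}n_*\le\mathsf S_{\rm drift}(\eps,N)\le\eps^{-\kappa}n_*.
\]
If $s\le2$ or $m\ge2s$, the upper bound improves to $L^Cn_*$.
\end{thm}

\begin{thm}\label{thm:diff}
Let $s>2$, and let $A$ be as in Theorem \ref{thm:drift}.
For all sufficiently small $\eps$ and all $N\ge1$,
\[
cL^{-2}\max\Big\{n_*,\frac1{N\eps}\Big\}\le\mathsf S_{\rm diff}(\eps,N)\le L^C\max\Big\{n_*,\frac1{N\eps}\Big\}.
\]
\end{thm}

Taking $N=1$ in Theorem \ref{thm:drift} gives \eqref{eq:gamma}.
We prove the upper bounds first, beginning with a reduction that all our methods share.

\subsection{Reduction to One Macro-scale Step}

Let $b=\lceil AL\rceil$ and $\sigma=2Ab\eps$.
To \emph{sample from} a position $a$, we start a particle at $a$, burn it in for $b$ steps, and record its position $X$.
We denote the law of $X$ by $\pi_a$.
Drawing $Q$ samples costs $b\lceil Q/N\rceil$ calls.
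Definition \ref{def:class} gives
\begin{align}
|\xi(X)-\xi(a)|&\le\sigma, & W_2(\pi_a,\nu_{\xi(a)})&\le\sigma &&\text{(drifting)},\label{eq:sT}\\
|\pi_a(g)-\bar g(\xi(a))|&\le\sigma|g|_s, & W_2^2(\pi_a,\nu_{\xi(a)})&\le\sigma &&\text{(diffusing)}.\label{eq:sD}
\end{align}

A \emph{burst} has $n$ steps, where $n=\lceil L^3n_*\rceil$ in the drifting case and $n=\lceil L^3\max\{n_*,1/(N\eps)\}\rceil$ in the diffusing case.
In the latter case, we use bursts only when $N\ge L^4$.
With $h=n\eps$, we have
\begin{equation}\label{eq:budget}
L^3\eps\le h=o(1),\qquad\sigma\le Ch/L^2,\qquad h^{-1/\beta}\le Nn_*,
\end{equation}
and also $Nh\ge L^3$ in the diffusing case.
Given a small constant $H_0$, the macro-scale step is the number $H=2^Jh\in[H_0,2H_0)$ with $J$ an integer.

\begin{defn}
A randomized timestepper $x\mapsto x^+$ is \emph{accurate} if there are $C,\alpha>0$, independent of $H_0$, with the following property.
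For every sufficiently small fixed $H_0$ and every $x$, there is an event of probability $1-o(1)$ conditionally on which $\xi(x^+)-\xi(x)$ is $(H,CH^\alpha)$-consistent.
\end{defn}

\begin{prop}\label{prop:reduce}
For small $\eps$, an accurate timestepper that uses $n'$ calls yields a predictor that uses $C(n'+b)$ calls.
Direct simulation yields a predictor that uses $C/\eps$ calls.
\end{prop}

\begin{proof}
Let $Z(0)\sim\xi_\#\mu_0$ and $\bar\mu=\E\,\nu_{Z(1)}$.
Observe the true slow variable every $j=\lceil\eps^{-1/2}\rceil$ steps.
By (T1) or (D1), its increments are $(j\eps,o(1))$-consistent, and it moves by $o(1)$ in $L^2$ over any $j+b$ steps.
By Lemma \ref{lem:cons}, its law at step $\lfloor1/\eps\rfloor-b$ is within $o(1)$ of $\Law Z(1)$.
Applying (T2) or (D2) to the last $b$ steps and using (G2), we obtain $W_2(\mu_1,\bar\mu)=o(1)$.

By (G2) and (G3), $\bar\mu$ has third moment at most $C$ about some point.
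Thus there is a constant $M$ such that the empirical measure of $M$ independent samples from $\bar\mu$ has expected $W_2$ error at most $\delta/16$ \cite{FG15}.

Draw $M$ points from $\mu_0$, apply the timestepper $\lfloor1/H\rfloor$ times to each, and sample once from each result.
Let $\widehat\mu$ be the empirical measure of these samples.
The number of macro-scale steps is bounded independently of $\eps$.
Replacing each by its conditioned version therefore changes the law of $\widehat\mu$ by $o(1)$ in total variation.
After this replacement, Lemma \ref{lem:cons} and (G2) show that each sample has law within $\delta/16$ of $\bar\mu$, provided that $H_0$ and then $\eps$ are small.
Coupling the samples with independent samples from $\bar\mu$ gives $\E W_2(\widehat\mu,\bar\mu)\le\delta/8$.
By Markov's inequality, $W_2(\widehat\mu,\bar\mu)\le\delta/2$ with probability at least $3/4$.
The same argument applies to $M$ directly simulated particles.
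\end{proof}

In the drifting case, let $x'$ be the endpoint of a burst from $x$.
Then $\gap(x,x')\le Ah$.
By (T1) and Markov's inequality,
\begin{equation}\label{eq:burst}
\xi(x')-\xi(x)=hF(\xi(x))+o(h)\qquad\text{with probability }1-o(1).
\end{equation}
The difficulty is that $x'$ may be far from $x$.
It is enough to find a nearby substitute.

\begin{lem}\label{lem:euler}
In the drifting case, suppose that a procedure finds, with probability $1-o(1)$, a point $p$ with $|p-x|\le Ch$ and $\gap(p,x')=o(h)$.
Then $x^+=x+(H/h)(p-x)$ is an accurate timestepper.
\end{lem}

\begin{proof}
Let $v=(p-x)/h$.
Taylor's formula and \eqref{eq:burst} give $D\xi(x)v=F(\xi(x))+o(1)$.
Hence $\xi(x^+)-\xi(x)=HF(\xi(x))+O(H^{\min\{s,2\}})+o(1)$.
This implies \eqref{eq:cons} with $\Sigma=0$ and $\tau=CH^{\min\{s,2\}-1}$.
\end{proof}

\section{Euler-type Methods Based on Closest Pairs}\label{sec:pairs}

Throughout this section, the simulator is drifting.
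Set
\[
Q(r)=\lceil2L\rceil\,\lceil10\sqrt A\,r^{-m/2}\rceil,\qquad C_1=4A+6.
\]

\begin{lem}\label{lem:birthday}
Let $\sigma\le r\le1$ and $\gap(a,a')\le r$.
Draw at least $Q(r)$ samples from each of $a$ and $a'$.
With probability at least $1-\eps$, the closest pair of the two clouds is at distance at most $C_1r$.
\end{lem}

\begin{proof}
By \eqref{eq:sT} and (G2), we can couple $X\sim\pi_a$, $X'\sim\pi_{a'}$, and $V\sim\nu_{\xi(a)}$ so that $X-V$ and $X'-V$ have $L^2$ norm at most $(A+1)r$.
Partition $\supp\nu_{\xi(a)}$ into at most $Ar^{-m}$ cells of diameter at most $2r$.
If $X$ and $X'$ are both within $2(A+1)r$ of $V$, label the triple by the cell containing $V$.
Otherwise, leave it unlabeled.
The label probabilities $p_i$ sum to at least $1/2$, so $\sum p_i^2\ge r^m/(4A)$.

Take two independent groups of $q=\lceil10\sqrt A\,r^{-m/2}\rceil$ independent triples.
Use the $X$ components of the first group as samples from $a$, and the $X'$ components of the second as samples from $a'$.
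Let $T$ count the pairs, one from each group, that share a label.
Any such pair of samples is within $C_1r$.
We have $\E T=q^2\sum p_i^2\ge25$ and
\[
\operatorname{Var}T\le q^2\sum p_i^2+2q^3\sum p_i^3\le\E T+2(\E T)^{3/2}.
\]
Chebyshev's inequality gives $\mathbb P(T=0)\le1/25+2/5<1/2$.
Now use $\lceil2L\rceil$ independent repetitions.
\end{proof}

\subsection{Repeated Doubling}

Here is the algorithm from the introduction in full.
Let $\rho=(h/L)^{1/s}$ and $a_0=x'$.
For $j=0,\dots,J-1$, draw $Q(\rho)$ samples from each of $x$ and $a_j$, let $(Y,Y')$ be the closest pair, and set $a_{j+1}=2Y'-Y$.
Return $x^+=a_J$.

\begin{prop}\label{prop:double}
If $1<s\le2$, this timestepper is accurate.
\end{prop}

\begin{proof}
Let $g_j=\xi(a_j)-\xi(x)$.
We show by induction that $|g_j|\le2^{j+1}Ah$ outside an event of probability $j\eps$.
This holds for $j=0$.
If it holds at stage $j$, then Lemma \ref{lem:birthday} applies with $r=\max\{\rho,|g_j|\}\in[\sigma,1]$.
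Since $|\xi(2Y'-Y)-2\xi(Y')+\xi(Y)|\le C|Y-Y'|^s$, we get from \eqref{eq:sT} that
\[
|g_{j+1}-2g_j|\le3\sigma+C(\rho^s+|g_j|^s)\le C\big(h/L+(2^jh)^s\big).
\]
Summing over the stages so far gives
\[
|2^{-j-1}g_{j+1}-g_0|\le C\sum_{i\le j}2^{-i}\big(h/L+(2^ih)^s\big)\le Ch\big(L^{-1}+H^{s-1}\big).
\]
For small $H_0$ and $\eps$, the right side is at most $Ah$, which closes the induction.
Finally, $J=O(L)$, and \eqref{eq:burst} gives $g_J=HF(\xi(x))+O(H^s)+o(1)$ with probability $1-o(1)$.
\end{proof}

\subsection{Exploiting Higher Smoothness}

Straight-line extrapolation cannot use more than two derivatives.
To use all of them, we explore the level set of $\xi$ in a small ball around the closest pair.
Because the ball is much larger than the pair, the exploration only needs a coarser resolution than the one we are aiming for.
This allows a recursion.

An \emph{$(\eta,K)$-test}, with $K\ge1$, takes two positions $a,a'$ and accepts or rejects.
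It \emph{errs} if it rejects when $\gap(a,a')\le\eta$ or accepts when $\gap(a,a')>K\eta$.
Each use of a test draws fresh samples.

\begin{lem}\label{lem:descent}
Suppose that $(2^{-i}\tau,K)$-tests are available for $i=1,\dots,I$, where $I\ge1$.
Given positions $p_0$ and $a$, there is a procedure that runs at most $C_KI$ tests and, if none errs, behaves as follows.
It returns a point whenever $\gap(p_0,a)\le\tau$.
Any point $p$ that it returns satisfies $\gap(p,a)\le K2^{-I}\tau$ and $|p-p_0|\le2AK\tau$.
\end{lem}

\begin{proof}
Let $\tau_i=2^{-i}\tau$.
At stage $i$, take a $(\tau_i/A)$-net of at most $C_K$ points in the closed ball of radius $AK\tau_{i-1}$ about $p_{i-1}$.
Test each point against $a$ at resolution $\tau_i$.
Let $p_i$ be an accepted point, and stop without output if there is none.
Every accepted point has gap at most $K\tau_i$.
If $\gap(p_{i-1},a)\le K\tau_{i-1}$, then the ball meets the level set of $a$ by Lemma \ref{lem:geom}(i), so some net point has gap at most $\tau_i$ and is accepted.
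Return $p_I$.
The radii sum to at most $2AK\tau$.
\end{proof}

Fix $0<\kappa'<1-1/s$, and set
\[
\eta_*=h/L,\qquad R=\eta_*^{1/s},\qquad\Lambda=\eps^{-\kappa'},\qquad\rho=R/\Lambda.
\]
For small $\eps$, both $\eta_*$ and $\rho$ are at least $\sigma$, and $R=o(1)$.

\begin{prop}\label{prop:test}
There are $K,C$, depending on $\kappa'$, such that for each $\eta\in[\eta_*,1]$ there is an $(\eta,K)$-test that draws at most $L^C$ clouds of $Q(\rho)$ samples and errs with probability at most $\eps L^C$.
\end{prop}

\begin{proof}
Let $\eta_j=\max\{\rho\Lambda^{-j},\eta_*\}$.
We construct such tests for $\eta\in[\eta_j,1]$, with a constant $K_j$, by induction on $j$.
This suffices because $\eta_j=\eta_*$ for $j=\lceil1/\kappa'\rceil$.

For $j=0$, draw a cloud from each of $a$ and $a'$, and accept if the closest pair is within $C_1\eta$.
By Lemma \ref{lem:birthday} and \eqref{eq:sT}, this works with $K_0=AC_1+2$.

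For the inductive step, we need only treat $\eta_{j+1}\le\eta<\eta_j$.
In this case $\eta_j\le\rho$ and $\eta_j\le\Lambda\eta$.
The new test has three stages.
\begin{enumerate}
\item Draw a cloud from each of $a$ and $a'$, and let $(Y,Y')$ be the closest pair. Reject if $|Y-Y'|>C_1\rho$.
\item Let $\tau=2^I\eta_j$, with $I$ the largest integer such that $(2AK_j+1)\tau\le c_1R$. Apply Lemma \ref{lem:descent} with target $Y$ to each point of a $(\tau/A)$-net of $B(Y,2R)$. Let $\mathcal S$ be the set of returned points.
\item Call a real function $g$ admissible if $|g|_s\le A$, $g(Y)=0$, and $|g|\le K_j\eta_j$ on $\mathcal S$. Accept if every admissible $g$ has $|g(Y')|\le C_2\eta$, where $C_2$ is specified below.
\end{enumerate}
Since $\eta_j\le R/\Lambda$, we have $1\le I\le CL$.
The net in Stage 2 has bounded size, so we run $O(L)$ tests of level $j$.
This gives the bounds on cost and error probability, once we check correctness when none of those tests errs and the conclusion of Lemma \ref{lem:birthday} holds wherever it applies.

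Suppose the test accepts.
For every unit vector $e$, the function $e\cdot(\xi-\xi(Y))$ is admissible.
Thus $\gap(Y,Y')\le C_2\eta$, and $\gap(a,a')\le(C_2+2)\eta$.

Conversely, suppose $\gap(a,a')\le\eta$.
Stage 1 does not reject, because $\eta\le\rho$.
Let $g$ be admissible, let $\Gamma$ be the chart at $Y$ from Lemma \ref{lem:geom}(ii), and put $G=g\circ\Gamma$, so that $|G|_s\le C$.
If $|t|<R$, then $\Gamma(t)$ is within $\tau/A$ of a net point, whose gap to $Y$ is at most $\tau$.
By Lemma \ref{lem:descent}, some $p\in\mathcal S$ is within $c_1R$ of $\Gamma(t)$.
By Lemma \ref{lem:geom}, $p$ is within $AK_j\eta_j\le c_1R$ of a point $\Gamma(\bar t)$.
Then $|\bar t-t|\le2c_1R$ and $|G(\bar t)|\le C\eta_j$.
Lemma \ref{lem:sampling} now gives
\[
|\nabla G|\le C(\eta_j+R^s)/R\qquad\text{on }B(0,R).
\]
Since $\gap(Y,Y')\le3\eta$, the point $Y'$ is within $3A\eta$ of some $\Gamma(t')$, and $|t'|\le C\rho<R$.
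Using $G(0)=0$, we conclude that
\[
|g(Y')|\le3A^2\eta+C\frac\rho R(\eta_j+\eta_*)=3A^2\eta+C\frac{\eta_j+\eta_*}\Lambda\le C_2\eta,
\]
where $C_2$ depends only on $K_j$ and the fixed parameters.
With this $C_2$, the test accepts.
Take $K_{j+1}=\max\{K_j,C_2+2\}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:drift} for $m<2s$]
Here $1/\beta=m/(2s)$.
If $s\le2$, the timestepper of Proposition \ref{prop:double} uses one burst and $O(L)$ clouds.
By \eqref{eq:budget}, each cloud has at most $CL(h/L)^{-1/\beta}\le L^CNn_*$ samples.

For general $s$, apply Lemma \ref{lem:descent} with the tests of Proposition \ref{prop:test}, with $p_0=x$, $a=x'$, and $\tau=2^I\eta_*\in[Ah,2Ah)$.
The result is a point $p$ as required in Lemma \ref{lem:euler}.
This takes $L^C$ clouds of at most $L^C\eps^{-\kappa'm/2}Nn_*$ samples each, and we choose $\kappa'<2\kappa/m$.
In both cases, Proposition \ref{prop:reduce} finishes the proof.
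\end{proof}

\section{An Euler-type Method Based on Statistical Averaging}\label{sec:avg}

In high dimension, close pairs are too rare to be the best source of information.
We instead compare averages of test functions that nearly vanish on a pilot cloud.
Such functions have small variance, and the slow variables are among them.

\subsection{Choosing Test Functions}

Let $\beta_0=\min\{\beta,1\}=\frac12+\min\{\frac sm,\frac12\}$.

\begin{lem}\label{lem:L2}
Let $\nu=\nu_z$, and let $\widehat\nu$ be the empirical measure of $Q$ independent samples from $\nu$.
With probability at least $1-C(\log Q)/Q$, every $g$ with $|g|_s\le1$ satisfies
\[
\nu(g^2)\le C\big(\widehat\nu(g^2)+Q^{1-2\beta_0}\log^2Q\big).
\]
\end{lem}

\begin{proof}
The oscillation of $g$ on $\supp\nu$ is at most $A$.
The claim is therefore immediate if $\widehat\nu(g^2)\ge1$, and otherwise $|g|\le A+1$ on $\supp\nu$.

For each dyadic $r\in[Q^{-1/m}/2,1]$, partition $\supp\nu$ into at most $Ar^{-m}$ cells of diameter at most $2r$.
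The functions that are polynomials of degree at most $\ell$ on each cell form a space of dimension at most $Cr^{-m}$.
By Taylor's theorem, there is a constant $c_0$ such that $g$ is within $c_0r^s$ of some $p$ in this space.
On the support,
\[
\{g>3c_0r^s\}\subset\{p>2c_0r^s\}\subset\{g>c_0r^s\}.
\]
The same holds for $-g$.
Theorem \ref{thm:vc} gives, with the stated probability and for all $r$ and $g$,
\[
\nu(|g|>3c_0r^s)\le2\widehat\nu(|g|>c_0r^s)+Cr^{-m}(\log Q)/Q.
\]
Multiply by $r^{2s}$ and sum over $r$ to obtain
\[
\nu(g^2)\le CQ^{-2s/m}+C\widehat\nu(g^2)+C\frac{\log Q}Q\sum_rr^{2s-m}.
\]
The last sum is at most $C\max\{1,Q^{1-2s/m}\}\log Q$.
\end{proof}

Fix $x$, put $z=\xi(x)$, and let $U$ be the closed $2A$-neighborhood of $\supp\nu_z$.
For a finitely supported distribution $\lambda$ of starting positions, let $\pi_\lambda=\int\pi_a\,\lambda(da)$.
The next lemma holds for both classes of simulators.

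\begin{lem}\label{lem:select}
Suppose we are given a target $\lambda'$ and at most $L$ candidates $\lambda$, and that $|\xi-z|^2$ has mean at most $Ch$ under each of them.
Put $\mathcal D_\lambda(g)=(\pi_\lambda(g)-\pi_{\lambda'}(g))/h$, and assume the following.
\begin{enumerate}
\item[(i)] Some candidate has $\sup_{|g|_s\le1}|\mathcal D_\lambda(g)|=o(1)$.
\item[(ii)] For each $\tau>0$ there is a constant $\tau'>0$ such that, for small $\eps$ and every candidate, $|\mathcal D_\lambda(g)|\le\tau$ whenever $|g|_s\le2$ and $|g|\le\tau'$ on $U$.
\end{enumerate}
Using at most $L+2$ clouds of $Q=\lceil L^{10}h^{-1/\beta_0}\rceil$ samples, we can select a candidate $\widehat\lambda$ such that, with probability $1-o(1)$,
\[
\sup\big\{|\mathcal D_{\widehat\lambda}(g)|:\ |g|_s\le1,\ g=0\text{ on }\supp\nu_z\big\}=o(1).
\]
\end{lem}

\begin{proof}
Draw a pilot cloud $P_1,\dots,P_Q$ from $x$, and let
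\[
\mathcal G=\Big\{g:\ |g|_s\le1,\ \ |g(P_1)|\le1,\ \ \frac1Q\sum_ig(P_i)^2\le h\Big\}.
\]
On $B=B(P_1,3A+2)$, these functions are uniformly bounded and $1$-Lipschitz.
By the Arzel\`a--Ascoli theorem, we can choose a set $\mathcal G_0\subset\mathcal G$ of at most $L$ functions that is $o(1)$-dense in $\mathcal G$ for the supremum norm on $B$.
Draw $Q$ fresh samples from $\pi_{\lambda'}$ and from each $\pi_\lambda$.
Let $\widehat\lambda$ minimize the empirical version of $\max_{g\in\mathcal G_0}|\mathcal D_\lambda(g)|$.

Since $W_2^2(\pi_x,\nu_z)\le\sigma=o(h)$, we can couple the pilot with independent $V_i\sim\nu_z$ so that, with probability $1-o(1)$,
\[
Q^{-1}\sum_i|P_i-V_i|^2\le h\qquad\text{and}\qquad|P_1-V_1|\le1.
\]
On this event, $U\subset B$, and $\mathcal G$ contains every $g$ with $|g|_s\le1$ that vanishes on $\supp\nu_z$.
Also, every $g\in\mathcal G$ has $Q^{-1}\sum g(V_i)^2\le4h$.
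The target and all candidates satisfy $W_2(\pi_\lambda,\nu_z)\le C\sqrt h$.
So Lemma \ref{lem:L2} gives, with probability $1-o(1)$,
\[
Q^{-1/2}\|g\|_{L^2(\pi_\lambda)}\le C\big(\sqrt{h/Q}+LQ^{-\beta_0}\big)\le CL^{-4}h\qquad(g\in\mathcal G).
\]
By Chebyshev's inequality, all of the at most $L(L+1)$ empirical means are within $h/L$ of their expectations with probability $1-o(1)$.
Assumption (i) then yields $\max_{g\in\mathcal G_0}|\mathcal D_{\widehat\lambda}(g)|=o(1)$.
Assumption (ii), applied to differences, extends this bound to all of $\mathcal G$.
\end{proof}

\subsection{Drifting Slow Variables}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:drift} for $m\ge2s$]
Let $\lambda'=\delta_{x'}$.
The candidates are $\delta_{x+hv}$, where $v$ ranges over an $o(1)$-dense set of at most $L$ points in $\{|v|\le A^2\}$.
By Lemma \ref{lem:geom}(i), one of them has $\gap(x+hv,x')=o(h)$.
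For it, $W_2(\pi_\lambda,\pi_{\lambda'})=o(h)$, which gives condition (i) of Lemma \ref{lem:select}.

For (ii), couple $X\sim\pi_\lambda$ and $X'\sim\pi_{\lambda'}$ with $\E|X-X'|^2\le Ch^2$.
Outside an event of probability $o(1)$, the segment $[X,X']$ stays within distance $1$ of $\supp\nu_z$.
In that region, Taylor's formula gives $|\nabla g|\le2\tau'/r+Cr^{\min\{s,2\}-1}$ for every $r\le1$.
The exceptional event contributes $o(1)$ to $\mathcal D_\lambda(g)$ by Cauchy--Schwarz.
Choosing $r$ and then $\tau'$ small proves (ii).

Apply the conclusion of Lemma \ref{lem:select} to $g=e\cdot(\xi-z)/A$ for unit vectors $e$.
By \eqref{eq:sT}, the selected point $p=x+hv$ has $\gap(p,x')=o(h)$.
Here $\beta_0=\beta$, so $Q\le L^CNn_*$.
Lemma \ref{lem:euler} and Proposition \ref{prop:reduce} finish the proof.
\end{proof}

\subsection{Diffusing Slow Variables}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:diff}]
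If $N<L^4$, direct simulation is good enough.
Otherwise, run $N$ bursts from $x$ in parallel, and let $\lambda'$ be the empirical measure of their endpoints.
Put $\alpha=\min\{s-2,1\}$.
Since $Nh\ge L^3$, condition (D1) and the inequalities of Chebyshev and Markov show that, with probability $1-o(1)$,
\begin{gather*}
\lambda'(\xi-z)=hF(z)+o(h),\qquad\lambda'(|\xi-z|^{2+\alpha})=o(h),\\
\lambda'\big((\xi-z)(\xi-z)^\top\big)=h\Sigma\Sigma^\top(z)+o(h).
\end{gather*}

Let $\zeta$ be uniform on $\{\pm1\}^k$.
For bounded $v\in\R^d$ and $S\in\R^{d\times k}$, let $\lambda^t_{v,S}$ be the law of $x+tv+\sqrt t\,S\zeta$.
Under this law, $|\xi-z|\le C\sqrt t$ for $t\le1$.
Up to errors $O(t^{1+\alpha/2})$, the mean and second moment of $\xi-z$ are $tF_{v,S}$ and $t\,a_S$, where
\[
F_{v,S}=D\xi(x)v+\tfrac12D^2\xi(x):SS^\top,\qquad a_S=D\xi(x)SS^\top D\xi(x)^\top.
\]
The choice $S=D\xi(x)^+\Sigma(z)$ and $v=D\xi(x)^+(F(z)-\frac12D^2\xi(x):SS^\top)$ gives $F_{v,S}=F(z)$ and $a_S=\Sigma\Sigma^\top(z)$.
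It lies in a ball whose radius is a known constant.
As candidates, take $\lambda^h_{v,S}$ for $(v,S)$ in an $o(1)$-dense set of at most $L$ points of that ball.

By \eqref{eq:sD} and Taylor's formula for $\bar g$, uniformly over $|g|_s\le2$,
\begin{equation}\label{eq:D}
\mathcal D_\lambda(g)=\nabla\bar g(z)\cdot\big(F_{v,S}-F(z)\big)+\tfrac12D^2\bar g(z):\big(a_S-\Sigma\Sigma^\top(z)\big)+o(1).
\end{equation}
This gives condition (i) of Lemma \ref{lem:select}.
If $|g|\le\tau'$ on $U$, then $|\bar g|\le\tau'$ on $B(z,1)$.
Together with (D3), this bounds the first two derivatives of $\bar g$ at $z$ by $C(\tau'/r^2+r^\alpha)$ for every $r<1$.
So (ii) holds as well.

Apply the lemma to constant multiples of $g=\varphi(\xi-z)$, where $\varphi$ is smooth, compactly supported, and equal near $0$ to a monomial of degree one or two.
Then $\bar g=\varphi(\cdot-z)$.
By \eqref{eq:D}, the selected pair has $F_{v,S}=F(z)+o(1)$ and $a_S=\Sigma\Sigma^\top(z)+o(1)$.
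Therefore, with a fresh $\zeta$,
\[
x^+=x+Hv+\sqrt H\,S\zeta
\]
is an accurate timestepper.
Finally, $h^{-1/\beta_0}=\max\{h^{-1/\beta},h^{-1}\}\le Nn_*$, so it uses at most $n+L^Cn_*$ calls.
Apply Proposition \ref{prop:reduce}.
\end{proof}

\section{Lower Bounds for Arbitrary Predictors}\label{sec:lower}

\subsection{A Hard Family of Simulators}

Write $x=(y,w)\in\R^{d'}\times\R^k$ with $d'=d-k$.
Let $\varpi$ be the product of $d'$ self-similar Cantor measures of dimension $m/d'$ on $[0,1]$, or Lebesgue measure if $m=d'$.
Its support is covered by $Cr^{-m}$ balls of radius $r\le1$, and every ball of radius $r$ has mass at most $Cr^m$.
For a $\mathbb Z^{d'}$-periodic function $\psi$ and a sign $\theta$, define a simulator with no internal state by
\begin{equation}\label{eq:hard}
(y,w)\longmapsto\big(Y,\ w+(\psi(Y)-\psi(y)+\theta\eps)e_1\big),\qquad Y\sim\varpi.
\end{equation}
Take $\xi(y,w)=w-\psi(y)e_1$, $F=\theta e_1$, $\Sigma=0$, and $\nu_z=\Law(Y,z+\psi(Y)e_1)$.
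In the notation of Definition \ref{def:class}, $\Delta=t\theta e_1$ and $X_j\sim\nu_{z+t\theta e_1}$.
Call $\psi$ \emph{small} if $\|\psi\|_\infty+|\psi|_s\le1/8$.
For small $\psi$ and large enough $A$, the simulator is drifting, and it is also diffusing when $s>2$.

For $\mu_0=\delta_0$ and small $\psi$, the mean of $w_1$ under $\mu_1$ is within $1/4+\eps$ of $\theta$.
A successful prediction therefore reveals $\theta$.

We draw $\psi$ from a Gaussian prior.
Let $q=\lceil s\rceil+d'+1$ and $f_\omega(y)=\cos(2\pi\omega\cdot y)+\sin(2\pi\omega\cdot y)$.
With independent standard Gaussians $G_{j,\omega}$, set
\[
\psi=c_*\sum_{j\ge0}\frac{2^{-js}}{(j+1)^2}\,\psi_j,\qquad\psi_j=2^{-jd'/2}\sum_{\omega\in\mathbb Z^{d'}}\frac{G_{j,\omega}\,f_\omega}{(1+2^{-j}|\omega|)^q}.
\]
A derivative of $\psi_j$ of order $l\le q-d'$ has pointwise variance at most $C2^{2jl}$.
Morrey's inequality on cubes of side $2^{-j}$, with $p=j+d'+1$, gives $\|f\|_\infty\le C(\|f\|_p+2^{-j}\|\nabla f\|_p)$ on the torus.
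Gaussian moments grow like $\sqrt p$, so $\E\|D^l\psi_j\|_\infty\le C\sqrt{j+1}\,2^{jl}$ for $l\le\lceil s\rceil$.
Interpolating and summing, we find $\E(\|\psi\|_\infty+|\psi|_s)\le Cc_*$.
Fix $c_*$ so that $\psi$ is small with probability at least $0.99$.

Let $\mathcal H$ be the Cameron--Martin space of the prior.
The $f_\omega$ are an orthonormal basis, so any finite sum $\phi=\sum_j\phi_j$ of smooth periodic functions satisfies
\begin{equation}\label{eq:CM}
\|\phi\|_{\mathcal H}^2\le C\sum_j(j+1)^4\,2^{2js+jd'}\sum_{l=0}^q2^{-2jl}\|D^l\phi_j\|_{L^2}^2.
\end{equation}

\subsection{Hiding the Drift}

Consider a predictor that makes $n\ge1$ calls, and condition on its internal randomness.
We may assume that every call moves $N$ particles.
Number the $Q=Nn$ moves in the order of the calls.
Move $t$ starts at a fast coordinate $y_t$ and reveals exactly $Y_t$ and
\[
O_t=\psi(Y_t)-\psi(y_t)+\theta\eps.
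\]
We will construct a perturbation of $\psi$ that imitates a change of $\theta$ in all these observations at once.

Let $\mathcal P_t$ consist of the points $Y_u$ with $u<t$ and all the points $y_u$ in the calls up to and including the one that contains $t$.
This set has at most $2Q$ points and is determined before $Y_t$ is drawn.
Let $2^{-j_t}$ be the largest power of two that is at most $\min\{\frac14,\frac12\operatorname{dist}(Y_t,\mathcal P_t)\}$, with distance measured on the torus.
Then
\begin{equation}\label{eq:close}
\mathbb P(j_t\ge j)\le CQ2^{-jm}.
\end{equation}
We can therefore choose $j_*$ with $2^{j_*}\le CQ^{2/m}$ such that $\max_tj_t\le j_*$ with probability at least $0.99$.
Stop the experiment at the first $t$ with $j_t>j_*$, before $O_t$ is revealed.
Let $T\le Q$ be the number of observations made, and let $N_j=\#\{t\le T:j_t=j\}$.

\begin{lem}\label{lem:hide}
There is a function $\phi$ such that $\phi(Y_t)-\phi(y_t)=1$ for all $t\le T$ and
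\[
\|\phi\|_{\mathcal H}^2\le Cn^2(j_*+1)^4\sum_{j\le j_*}2^{2js}N_j.
\]
\end{lem}

\begin{proof}
Fix a smooth $\chi$ with values in $[0,1]$, with $\chi(0)=1$ and support in the open unit ball.
Let $\chi_t$ be the periodization of $\chi(2^{j_t}(\cdot-Y_t))$.
It vanishes on $\mathcal P_t$.
Starting from $\phi^0=0$, define
\[
c_t=1+\phi^{t-1}(y_t),\qquad\phi^t=(1-\chi_t)\phi^{t-1}+c_t\chi_t,
\]
and let $\phi=\phi^T$.
Update $t$ enforces constraint $t$ and preserves the earlier ones.
No update changes the values at the starting points of its own call, and each update is a convex combination.
The maximum thus increases by at most $1$ per call, and $0\le c_t\le n$.

Let $\phi^{[j]}$ be the result of performing only the updates with $j_t\le j$, using the same numbers $c_t$.
Then $\phi^{[1]}=0$ and $\phi^{[j_*]}=\phi$.
Bumps of equal radius have disjoint supports, so at most one bump of each radius is active near any point.
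There, $\phi^{[j]}$ is a multi-affine function of the active bumps that maps the unit cube into $[0,n]$.
The partial derivatives of order $l$ of such a function are at most $2^ln$.
For $l\ge1$, the $l$th derivatives of the active bumps have norms summing to at most $C2^{jl}$.
The chain rule gives
\[
\|D^l\phi^{[j]}\|_\infty\le Cn2^{jl}\qquad(0\le l\le q).
\]
The difference $\phi_j=\phi^{[j]}-\phi^{[j-1]}$ obeys the same bound and vanishes outside $N_j$ balls of radius $2^{-j}$.
Substituting into \eqref{eq:CM} proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:drift} and \ref{thm:diff}]
Let $P_+$ and $P_-$ be the laws of the stopped experiment for $\theta=\pm1$, with $\psi$ drawn from the prior.
Let $\mathbf C$ be the prior covariance matrix of the differences $\psi(Y_t)-\psi(y_t)$, $t\le T$, computed as if the realized points were deterministic.
It is invertible, because these functionals applied to the bumps $\chi_u\in\mathcal H$ form a triangular matrix with unit diagonal.

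Each $y_t$ is a function of earlier observations, and each $Y_t$ is independent of $\psi$ and the past.
By induction, the conditional law of $\psi$ given the past is the one obtained by Gaussian conditioning with the points held fixed.
Given the past and $Y_t$, the observation $O_t$ is therefore Gaussian with some variance $v_t$ and with mean
\[
\theta\eps+\mathbf r_t\cdot(O_{<t}-\theta\eps\mathbf 1),
\]
where $v_t$ and the regression vector $\mathbf r_t$ depend only on the points.
The chain rule for relative entropy and the Cholesky factorization of $\mathbf C$ give
\[
\mathrm{KL}(P_+\|P_-)=2\eps^2\,\E_+\sum_{t\le T}\frac{(1-\mathbf r_t\cdot\mathbf 1)^2}{v_t}=2\eps^2\,\E_+\big[\mathbf 1^\top\mathbf C^{-1}\mathbf 1\big].
\]
The quantity $\mathbf 1^\top\mathbf C^{-1}\mathbf 1$ is the least value of $\|\phi\|_{\mathcal H}^2$ under the constraints in Lemma \ref{lem:hide}.
By \eqref{eq:close}, for $j\le j_*$,
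\[
2^{2js}\,\E_+N_j\le C2^{2js}\min\{Q,Q^22^{-jm}\}\le C\max\{Q^{1+2s/m},Q^{4s/m}\}=CQ^{2\beta}.
\]
The two terms in the maximum come from the typical spacing $2^{-j}\approx Q^{-1/m}$ and the smallest spacing $2^{-j}\approx Q^{-2/m}$.
We conclude that
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_+\|P_-)\le C\eps^2n^2(Nn)^{2\beta}\log^5(2Nn).
\end{equation}
This bound survives averaging over the predictor's internal randomness.

A valid predictor identifies $\theta$ with probability at least $0.99\cdot\frac23=0.66$ under each sign.
The laws of the full experiments are thus at total variation distance at least $0.32$, and those of the stopped experiments are at distance at least $0.3$.
In particular, at least one call is necessary.
By Pinsker's inequality, the right side of \eqref{eq:KL} is at least $0.18$.
If $n\ge n_*$, there is nothing to prove.
Otherwise $n_*>1$, which forces $Nn\le\eps^{-3}$, and \eqref{eq:KL} gives $(n/n_*)^{2+2\beta}\ge cL^{-5}$.
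Since $\beta>1/2$, we obtain $n\ge cL^{-2}n_*$ for both classes.

For the diffusing class, consider also the simulators
\[
(y,w)\mapsto\big(0,\ w+(\theta\eps+\sqrt\eps\,G)e_1\big),\qquad G\sim\mathcal N(0,1).
\]
They satisfy (D1)--(D3) with $\xi=w$ and $\nu_z=\delta_{(0,z)}$, and a successful prediction again reveals $\theta$.
Each move contributes relative entropy $2\eps$, so $Nn\eps\ge c$.
\end{proof}

\begin{rmk}\label{rmk:learn}
The same family separates prediction from learning.
After any $Q$ moves, a fresh $Y\sim\varpi$ is, with probability $0.99$, at distance at least $cQ^{-1/m}$ from the origin and from all points used.
A bump of unit height and comparable radius at $Y$ affects no observation.
By \eqref{eq:CM}, its $\mathcal H$-norm is at most $CQ^{s/m}\log^2(2Q)$.
Hence, even if $\theta$ is known, $\psi(Y)-\psi(0)$ is conditionally Gaussian with standard deviation at least $cQ^{-s/m}/\log^2(2Q)$.
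No algorithm can reliably locate the level set through the initial point much more precisely than this.
Yet for $N=1$, our predictors for the drifting class succeed with $Q\eps=Q^{-\beta+o(1)}$.
All the slow motion that they simulate is smaller than this uncertainty by a factor of at least $Q^{1/2-o(1)}$.
\end{rmk}

\begin{rmk}
Our theorems also measure the price of not knowing $\xi$.
If $\xi$ is given, the point $p$ in Lemma \ref{lem:euler} and the pair $(v,S)$ in Section \ref{sec:avg} can be computed directly from the bursts, and $n_*$ can be replaced by $1$.
Up to logarithms, the cost is then $1$ in the drifting class and $\max\{1,1/(N\eps)\}$ in the diffusing class.
For drifting systems with $N$ fixed, ignorance of $\xi$ therefore always costs a power of $1/\eps$.
For diffusing systems, it is free up to logarithms for every $N$ exactly when $m\le2s$.
\end{rmk}

\begin{rmk}
We close with the scope of these results.
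We count simulator calls and not arithmetic, positions are observed exactly, and the constants depend on the accuracy $\delta$ and on the dimension.
The doubling method needs only closest-pair searches, whereas the other two methods search over function classes and are not meant as practical implementations.
Internal states are allowed, but the slow variables must be functions of position.
Interacting particles are not covered, and we do not claim that the three models simulated in \cite{KNKLC} satisfy our hypotheses.
\end{rmk}

\begin{thebibliography}{99}
\bibitem{AEKLT13} G. Ariel, B. Engquist, S. Kim, Y. Lee, and R. Tsai. A multiscale method for highly oscillatory dynamical systems using a Poincar\'e map type technique. \emph{J. Sci. Comput.} 54, 2013.
\bibitem{Bak59} N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation in \emph{J. Complexity} 31, 2015.
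\bibitem{BFRSW13} T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing closeness of discrete distributions. \emph{J. ACM} 60, 2013.
\bibitem{BBL05} S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.
\bibitem{DSZ17} K. Debrabant, G. Samaey, and P. Zieli\'nski. A micro-macro acceleration method for the Monte Carlo simulation of stochastic differential equations. \emph{SIAM J. Numer. Anal.} 55, 2017.
\bibitem{Dud78} R. M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.} 6, 1978.
\bibitem{ELV05} W. E, D. Liu, and E. Vanden-Eijnden. Analysis of multiscale methods for stochastic differential equations. \emph{Comm. Pure Appl. Math.} 58, 2005.
\bibitem{EK86} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{FG15} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
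\bibitem{GK03a} C. W. Gear and I. G. Kevrekidis. Projective methods for stiff differential equations: problems with gaps in their eigenvalue spectrum. \emph{SIAM J. Sci. Comput.} 24, 2003.
\bibitem{GK03b} C. W. Gear and I. G. Kevrekidis. Telescopic projective methods for parabolic differential equations. \emph{J. Comput. Phys.} 187, 2003.
\bibitem{GKK06} D. Givon, I. G. Kevrekidis, and R. Kupferman. Strong convergence of projective integration schemes for singularly perturbed stochastic differential systems. \emph{Commun. Math. Sci.} 4, 2006.
\bibitem{KNKLC} N. Karris, E. A. Nikitopoulos, I. G. Kevrekidis, S. Lee, and A. Cloninger. Using linearized optimal transport to predict the evolution of stochastic particle systems. arXiv:2408.01857.
\bibitem{KGH03} I. G. Kevrekidis, C. W. Gear, J. M. Hyman, P. G. Kevrekidis, O. Runborg, and C. Theodoropoulos. Equation-free, coarse-grained multiscale computation. \emph{Commun. Math. Sci.} 1, 2003.
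\bibitem{LCW26} E. Li, W. Cheng, and J. Wong. Learning near-identity transport from unlabelled particle snapshots. arXiv:2612.34155.
\bibitem{Pet81} L. R. Petzold. An efficient numerical method for highly oscillatory ordinary differential equations. \emph{SIAM J. Numer. Anal.} 18, 1981.
\bibitem{RLTV08} J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 2008.
\bibitem{SGWH20} Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48, 2020.
\bibitem{SEKC09} A. Singer, R. Erban, I. G. Kevrekidis, and R. R. Coifman. Detecting intrinsic slow variables in stochastic dynamical systems by anisotropic diffusion maps. \emph{Proc. Natl. Acad. Sci. USA} 106, 2009.
\bibitem{TOM10} M. Tao, H. Owhadi, and J. E. Marsden. Nonintrusive and structure preserving multiscale integration of stiff ODEs, SDEs, and Hamiltonian systems with hidden slow dynamics via flow averaging. \emph{Multiscale Model. Simul.} 8, 2010.
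\bibitem{TWW88} J. F. Traub, G. W. Wasilkowski, and H. Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.
\bibitem{VKCK25} H. Vandecasteele, N. Karris, A. Cloninger, and I. G. Kevrekidis. Newton-Krylov methods for computing steady states of particle timesteppers via optimal transport. arXiv:2512.24567.
\bibitem{YYM21} F. X.-F. Ye, S. Yang, and M. Maggioni. Nonlinear model reduction for slow-fast stochastic systems near unknown invariant manifolds. arXiv:2104.02120.
\end{thebibliography}

\end{document}
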